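# The Log-Sum-Exp Normal Form near Projection Caustics via a Second Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a point with several nearest neighbours on the data support, the free energy of a Gaussian-smoothed distribution is a log-sum-exp of branch contributions, up to a uniform error $O(\sigma^4)$. This is the main theorem of Sakamoto and Sakamoto on phase transitions in generative dynamics. This paper gives a short, self-contained proof. We let the noise scale take either sign, and write the error on each branch exactly as the integral of a centred second difference. One pointwise inequality, valid on the whole space and at every noise level, then replaces the usual series expansions, cut-offs and Gaussian tail estimates. The same inequality gives the softmax formula for the score.

## 1 Introduction

Diffusion models generate samples by following the score of a data distribution smoothed at a decreasing noise level $\sigma$. At low noise, this score points towards the nearest part of the data support. Sakamoto and Sakamoto [1] relate the abrupt choices made by such samplers to the *projection caustic*, the set where the nearest point is not unique. Their main theorem [1, Theorem 2.3, stated uniformly in Theorem C.4] describes the free energy near this set up to $O(\sigma^4)$. Its analytic content is a Laplace approximation with uniform relative error $O(\sigma^2)$. This paper asks how little analysis that error term requires.

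The direct approach is to expand. In [1, Appendix C], the phase, the amplitude and the exponential are expanded separately. The results are multiplied, and the term of order $\sigma$ is shown to be odd. The cubic part of the exponent is not uniformly small after rescaling, so large values of the variable need their own treatment. Majerski [2] carries this programme out with explicit constants, using a $\sigma$-dependent inner region and tail estimates outside it. Brosse and Dalalyan [3] also localise, rescale and expand, for points within $O(\sigma)$ of a support with corners.

A second line of work reorganises the integral before estimating it. The Morse lemma makes the phase exactly quadratic [4], at the price of nonlinear coordinates that must be controlled as the observation point moves. Hörmander [5, §7.7] deforms the phase to its quadratic part. Another familiar device is to show that the rescaled integral is smooth in $\sigma$ and that its odd coefficients vanish; see, for example, [6, §2]. In Monte Carlo sampling, Goodman, Lin and Morzfeld [7] cancel the cubic term of a Laplace expansion by averaging over a point and its reflection, following the antithetic variates of [8]. The last two ideas are the closest antecedents of our argument, and we borrow from both.

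Our observation is that reflecting *before* expanding makes the expansion unnecessary. Let $g_s$ be the integrand of one branch, rescaled by a signed factor $s$. Then $g_\sigma$ and $g_{-\sigma}$ have the same integral, and $g_0$ is the approximating Gaussian. The error is therefore exactly

$$
\frac12\int\bigl(g_\sigma-2g_0+g_{-\sigma}\bigr).
$$

Inside the rescaled coordinate ball, the integrand carries a factor $\sigma^2$ because it is a second difference. Outside, the inequality $\sigma\|v\|>r$ that defines the region supplies the same factor.

**Contributions.** First, we prove the single-branch estimate from this identity, using only one-variable calculus and the Gaussian integral. Second, we deduce the normal form of [1] with the same coefficients, error order and uniformity. Third, we obtain the score formula [1, Corollary 2.4] from the same estimate, without differentiating a remainder. No version of Laplace's method, and no result of [1], is assumed.

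## 2 Asymptotic analysis of the free energy by a second difference

This section fixes the notation, treats one branch, and then adds the branches together. Complete proofs are in Appendices B and C.

### 2.1 Free energy and nearest-point geometry

Let $\mu$ be a probability measure on $\mathbb R^D$ with closed support $K$. Its smoothed density and free energy are

$$
p_\sigma(x)=(2\pi\sigma^2)^{-D/2}\int_K e^{-\|x-y\|^2/(2\sigma^2)}\,d\mu(y),
\qquad
F_\sigma(x)=-\sigma^2\log p_\sigma(x).
$$

We write $\Pi_K(x)$ for the nonempty set of points of $K$ nearest to $x$. The projection caustic is $\mathcal C(K)=\{x:|\Pi_K(x)|>1\}$.

### 2.2 The contribution of a single branch

We begin with an estimate that involves no geometry. Write $\mathbb B_r=\{u\in\mathbb R^k:\|u\|\le r\}$, and measure derivatives by their norms as multilinear forms.

**Lemma 2.1 (Single-branch estimate).** *Let $r,c,L>0$, $f\in C^2(\mathbb B_r)$ and $\Psi\in C^4(\mathbb B_r)$. Suppose that $\Psi(0)=0$, $\nabla\Psi(0)=0$, and that on $\mathbb B_r$*

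$$
\nabla^2\Psi\ge cI,\qquad |f|,\ \|\nabla f\|,\ \|\nabla^2f\|,\ \|\nabla^3\Psi\|,\ \|\nabla^4\Psi\|\le L .
$$

*Then there is $C=C(k,r,c,L)$ such that, for every $\sigma>0$,*

$$
\left|\sigma^{-k}\int_{\mathbb B_r}f(u)\,e^{-\Psi(u)/\sigma^2}\,du-\frac{(2\pi)^{k/2}f(0)}{\sqrt{\det\nabla^2\Psi(0)}}\right|\le C\sigma^2. \tag{1}
$$

*Sketch of a proof.* Take $g_s(v)=f(sv)e^{-\Psi(sv)/s^2}$ in the identity of the introduction. Its second difference is at most $\sigma^2$ times a fixed integrable function of $v$. See Appendix B. ∎

### 2.3 Behaviour near the projection caustic: normal form and score

We now pass to several branches, keeping the notation of [1].

**Settings: nondegenerate competing branches.** Let $U$ be an open neighbourhood of $x_0\in\mathcal C(K)$. Let $M_1,\dots,M_m\subset K$ be disjoint smooth $k$-dimensional submanifolds, with local parametrisations

$$
\phi_j(\cdot\,;x):U_j\to M_j,\qquad \phi_j(0;x)=y_j(x),
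$$

depending smoothly on $x\in U$. We take each $U_j$ to be a compact neighbourhood of $0\in\mathbb R^k$; Appendix A checks that this convention loses nothing. On the patch $\phi_j(U_j;x)$, the measure $\mu$ is $a_j(u,x)\,du$, with $a_j$ smooth and positive. Put

$$
\Phi_j(u;x)=\tfrac12\|x-\phi_j(u;x)\|^2,\qquad S_j(x)=\|x-y_j(x)\|^2,\qquad S_*(x)=\min_j S_j(x).
$$

As in [1, Appendix A], we assume that there is $\delta>0$ such that, for all $x\in U$:

- **(a)** $\nabla_u\Phi_j(0;x)=0$, and $H_j(x)=\nabla_u^2\Phi_j(0;x)$ is positive definite;
- **(b)** $\Pi_K(x)\subset\{y_1(x),\dots,y_m(x)\}$;
- **(c)** $\|x-y\|^2\ge S_*(x)+\delta$ for every $y\in K$ outside the patches.

Finally, set

$$
B_j(x)=\frac{a_j(0,x)}{\sqrt{\det H_j(x)}},\qquad
Z_\sigma(x)=\sum_{j=1}^mB_j(x)\,e^{-S_j(x)/(2\sigma^2)} .
$$

**Theorem 2.2 (Log-sum-exp normal form; [1, Theorems 2.3 and C.4]).** *As $\sigma\to0$, uniformly on every compact set $X\subset U$,*

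$$
p_\sigma(x)=(2\pi\sigma^2)^{-(D-k)/2}\,Z_\sigma(x)\,\bigl(1+O(\sigma^2)\bigr), \tag{2}
$$

*and hence*

$$
F_\sigma(x)=-\sigma^2\log\Bigl((2\pi\sigma^2)^{-(D-k)/2}\sum_{j=1}^mB_j(x)\,e^{-S_j(x)/(2\sigma^2)}\Bigr)+O(\sigma^4). \tag{3}
$$

*In particular, both expansions are uniform on $U$ once $U$ has been shrunk around $x_0$, as [1] allows.*

*Sketch of a proof.* Apply Lemma 2.1 to each patch and add. By (c), the rest of $K$ contributes an exponentially smaller amount. See Appendix C.1. ∎

Lemma 2.1 allows amplitudes of either sign, so it also applies to $\nabla p_\sigma$.

**Corollary 2.3 (Softmax form of the score; [1, Corollary 2.4]).** *Define*

$$
w_j=\frac{B_j\,e^{-S_j/(2\sigma^2)}}{Z_\sigma},\qquad V_j=-\frac{\nabla S_j}{2\sigma^2}+\nabla\log B_j .
$$

*The weights $w_j$ are positive and sum to one. As $\sigma\to0$, uniformly on compact subsets of $U$,*

$$
\nabla\log p_\sigma(x)=\sum_{j=1}^m w_j\,\frac{y_j(x)-x}{\sigma^2}+O(1)=\sum_{j=1}^m w_jV_j+O(1). \tag{4}
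$$

The proof is in Appendix C.2.

**Example 2.4 (Two parallel lines).** Let $K=\mathbb R\times\{\pm1\}$, with each line carrying one half of a standard Gaussian. The settings hold on $U=\mathbb R^2$, with $H_j=1$. Convolving Gaussians shows that the factor $1+O(\sigma^2)$ in (2) equals

$$
(1+\sigma^2)^{-1/2}\exp\Bigl(\frac{\sigma^2x_1^2}{2(1+\sigma^2)}\Bigr).
$$

At $x_1=0$ the error in (3) is asymptotic to $\sigma^4/2$, so its order is sharp. The factor is also unbounded in $x_1$, so the shrinking of $U$ cannot be omitted in general.

**Remark 2.5.** The proof of Theorem 2.2 uses only four $u$-derivatives of $\phi_j$ and two of $a_j$, continuous in $(u,x)$. Uniformity needs no separate limiting argument, because the constant in (1) depends only on $k,r,c,L$.

## 3 Discussion

**Mechanism and comparison.** All the routes mentioned in the introduction split $K$ into branches and add the results. They differ in how they establish (1).

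| Route | Steps that are not needed here |
|---|---|
| Direct expansion [1, 2] | Multiplying expansions, identifying their odd terms, controlling the expanded exponential on an inner region, and estimating the tails outside it |
| Morse lemma [4] | Constructing coordinates in which the phase is quadratic, and controlling their domain and Jacobian uniformly in $x$ |
| Smoothness in $\sigma$ [6] | Introducing a cut-off, estimating what it removes, and proving that the integral is smooth at $\sigma=0$ |

What remains is one second derivative of an explicit function of one variable. We never differentiate the rescaled integral, so the moving boundary of the coordinate ball causes no difficulty.

**Limitations.** The theorem is due to [1], and estimates of the form (1) are classical, as are rescaling and parity. Our contribution is the reduction of the proof to the identity (5) and the inequality (6) below. The saving is largest against direct expansion and smallest against the smoothness argument, which in return gives all higher orders. We do not optimise the dependence of $C$ on $k$. As in [1], degenerate Hessians are excluded.

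## 4 Conclusion

The error of the Gaussian approximation on a branch is an integrated second difference in the signed noise scale. A pointwise bound on that difference gives both the uniform log-sum-exp normal form and the softmax formula for the score near a projection caustic.

## A Additional details on the settings

This appendix only reconciles conventions. In [1], the patches are disjoint neighbourhoods in $K$ of the points $y_j(x_0)$, of unspecified size. We check that (c) survives when each $U_j$ is replaced by a closed ball about $0$ inside it, after shrinking $U$. Conditions (a) and (b) are unaffected.

The map $(u,x)\mapsto(\phi_j(u;x),x)$ is a local parametrisation of $M_j\times U$, and is therefore open. Hence, for $x$ near $x_0$, the smaller patch contains a fixed relatively open neighbourhood $W_j\subset K$ of $y_j(x_0)$. By (b), the closed set $K'=K\setminus\bigcup_jW_j$ contains no point nearest to $x_0$. If $K'$ is empty there is nothing to check. Otherwise the continuous function $\operatorname{dist}(x,K')^2-S_*(x)$ is positive at $x_0$, and so is bounded below by some $\delta>0$ near $x_0$.

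## B The second-difference estimate on a single branch

*Proof of Lemma 2.1.* For $v\in\mathbb R^k$ and $s\in\mathbb R$ with $sv\in\mathbb B_r$, define

$$
q(s)=\int_0^1(1-\tau)\,\langle\nabla^2\Psi(\tau sv)\,v,v\rangle\,d\tau,
\qquad
g_s(v)=f(sv)\,e^{-q(s)} .
$$

Set $g_s(v)=0$ when $sv\notin\mathbb B_r$. Taylor's formula gives $s^2q(s)=\Psi(sv)$, and $q(0)=\frac12\langle\nabla^2\Psi(0)v,v\rangle$. By the substitutions $u=\pm\sigma v$, both $g_\sigma$ and $g_{-\sigma}$ integrate to the first term in (1). The Gaussian $g_0$ integrates to the second. The difference in (1) therefore equals

$$
\frac12\int_{\mathbb R^k}\bigl(g_\sigma-2g_0+g_{-\sigma}\bigr)(v)\,dv. \tag{5}
$$

It now suffices to show, for all $v\in\mathbb R^k$ and $\sigma>0$, that

$$
\bigl|g_\sigma-2g_0+g_{-\sigma}\bigr|(v)\le\sigma^2\,L\|v\|^2\Bigl[(1+L\|v\|^2)^2+\frac2{r^2}\Bigr]e^{-c\|v\|^2/2}, \tag{6}
$$

since the right side is $\sigma^2$ times an integrable function determined by $k,r,c,L$.

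If $\sigma\|v\|>r$, the left side is $2|g_0(v)|\le2Le^{-c\|v\|^2/2}$. Then (6) follows from $1<\sigma^2\|v\|^2/r^2$.

If $\sigma\|v\|\le r$, then $s\mapsto g_s(v)$ is $C^2$ on $[-\sigma,\sigma]$, so the left side is at most $\sigma^2\max_{|s|\le\sigma}|\partial_s^2g_s(v)|$. The definition of $q$ gives

$$
q\ge\tfrac c2\|v\|^2,\qquad |q'|\le\tfrac L6\|v\|^3,\qquad |q''|\le\tfrac L{12}\|v\|^4 .
$$

The function $\alpha(s)=f(sv)$ satisfies $|\alpha^{(i)}|\le L\|v\|^i$ for $i=0,1,2$. Hence

$$
|\partial_s^2g_s(v)|=\bigl|\alpha''-2\alpha'q'-\alpha q''+\alpha (q')^2\bigr|\,e^{-q}\le L\|v\|^2(1+L\|v\|^2)^2e^{-c\|v\|^2/2},
$$

which gives (6). ∎

## C Free energy and score near projection caustics

### C.1 Adding the branches

*Proof of Theorem 2.2.* By (a) and the compactness of $X$, there are $r,c,L>0$ such that $\mathbb B_r\subset U_j$ and Lemma 2.1 applies to

$$
f=a_j(\cdot,x),\qquad \Psi=\Phi_j(\cdot\,;x)-\tfrac12S_j(x)
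$$

for every $j$ and every $x\in X$.

If $u\in U_j$ and $\|u\|\ge r$, then $\phi_j(u;x)$ is none of the points $y_i(x)$, so (b) gives $2\Phi_j(u;x)>S_*(x)$. These pairs $(u,x)$, with $x\in X$, form a compact set. After decreasing $\delta$, condition (c) therefore holds on $X$ for the patches $\phi_j(\mathbb B_r;x)$.

Use (1) on these patches, and use (c) on the rest of $K$, which has mass at most one. Uniformly on $X$,

$$
\begin{aligned}
(2\pi\sigma^2)^{(D-k)/2}p_\sigma
&=\sum_{j=1}^m\bigl(B_j+O(\sigma^2)\bigr)e^{-S_j/(2\sigma^2)}+O\bigl(\sigma^{-k}e^{-(S_*+\delta)/(2\sigma^2)}\bigr)\\
&=Z_\sigma+O(\sigma^2)\,e^{-S_*/(2\sigma^2)} .
\end{aligned} \tag{7}
$$

Since $Z_\sigma\ge b\,e^{-S_*/(2\sigma^2)}$ with $b=\min_j\min_XB_j>0$, this is (2). Taking $-\sigma^2\log$ gives (3). ∎

### C.2 The score as a softmax mixture

*Proof of Corollary 2.3.* The assertions about the weights follow from their definition. The Gaussian kernel has bounded gradient, so differentiation under the integral gives Tweedie's formula [9]:

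$$
\sigma^2\nabla p_\sigma(x)=(2\pi\sigma^2)^{-D/2}\int_K(y-x)\,e^{-\|x-y\|^2/(2\sigma^2)}\,d\mu(y).
$$

Repeat (7), taking for $f$ each component of $(\phi_j(\cdot\,;x)-x)\,a_j(\cdot,x)$ and enlarging $L$. Outside the patches, $\|y-x\|\ge\sqrt{S_*+\delta}\ge\sigma$ once $\sigma^2\le\delta$. As $\rho e^{-\rho^2/(2\sigma^2)}$ decreases for $\rho\ge\sigma$, the estimate there changes only by the bounded factor $\sqrt{S_*+\delta}$. Thus

$$
(2\pi\sigma^2)^{(D-k)/2}\,\sigma^2\nabla p_\sigma(x)=Z_\sigma(x)\Bigl(\sum_{j=1}^mw_j\,\bigl(y_j(x)-x\bigr)+O(\sigma^2)\Bigr).
$$

Dividing by (2) gives the first equality in (4).

By (a), $x-y_j(x)$ is normal to $M_j$ at $y_j(x)$, while the derivatives of $y_j$ are tangent to $M_j$. Hence $\nabla S_j=2(x-y_j)$. Since $\nabla\log B_j$ is bounded on compact sets, $V_j=(y_j-x)/\sigma^2+O(1)$. This gives the second equality. ∎
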